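# WHEN IS EVERY MIXED INSPECTION MANIPULABLE?

Claude

*Autonomous unpublished manuscript*

### Calibration on Infinite State Spaces

**Abstract.** Each day a forecaster announces a distribution over an arbitrary state space. An inspector samples days by a rule that depends on past states. He compares the empirical distribution of the sample with the average prediction, uniformly over a class of events. The rule may be mixed, that is, drawn from a distribution known to the forecaster. We determine when the forecaster can pass on every sequence of states. Countable sets of rules are manipulable whatever the class. Every mixed rule that samples a positive fraction of the days is manipulable if and only if the class has finite VC dimension, although the true forecast may fail such a rule. Every mixed rule is manipulable if and only if the class has finite Littlestone dimension. For states in the unit ball of a Banach space, these two conditions become B-convexity and superreflexivity. Finally, take real states, the Kolmogorov–Smirnov distance, and periods of nondecreasing lengths. Every mixed rule that samples one day per period is manipulable if and only if the lengths grow **subexponentially**.

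## 1. Introduction

Lehrer (2001) proved that, with finitely many states, an inspector gains nothing by choosing his calibration test at random. A forecaster who knows the distribution of the test, and nothing about the states, passes almost every test on every sequence. Many forecasts, however, concern a temperature, a price or a vector. It is then natural to compare the average predicted distribution with the empirical one over a whole class of events at once. Half-lines, for instance, give the Kolmogorov–Smirnov distance, and a uniform version of the marginal calibration of Gneiting, Balabdaoui and Raftery (2007).

This paper finds exactly how far Lehrer's theorem extends for his sampling rules, which select days on the basis of past states. The answer separates three kinds of inspector who are equally powerless when the state space is finite.

| Inspections | All manipulable iff the class of events has | All manipulable iff the Banach space is |
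|---|---|---|
| countable sets of rules | (no condition) | (no condition) |
| mixed rules of positive frequency | finite VC dimension | B-convex |
| all mixed rules | finite Littlestone dimension | superreflexive |

Half-lines have finite VC dimension and infinite Littlestone dimension. So on the real line a frequent inspector can always be manipulated, while some rare inspector cannot. Our second theorem locates the transition for inspectors who sample one day per period, with periods of nondecreasing lengths. All such inspections are manipulable exactly when the number of sampled days among the first $n$ grows faster than $\log n$. The non-manipulable inspections that we construct also reject a true forecast. They mark the limits of manipulation and are not screening devices.

The subject originates in Dawid (1982) and Foster and Vohra (1998). The general manipulation theorems of Sandroni (2003), Olszewski and Sandroni (2008) and Shmaya (2008) assume that the true forecast passes the test. Results for general norms rest on a similar assumption. Rakhlin, Sridharan and Tewari (2011) prove approachability in Banach spaces under a martingale law of large numbers. Fishelson et al. (2025) obtain calibration in norms that admit online linear optimization, and Farina and Perdomo (2026) treat tests from a Hilbert space. The sufficiency in our third row is close to this work.

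The first two rows and the theorem on the real line go beyond it. They produce manipulation where the martingale law is false, online learning is impossible, and the true forecast can fail. Foster et al. (2011) also use the VC and Littlestone dimensions in calibration, but to measure a family of rules over finitely many states.

The proofs have three main ingredients. The first is an online regularity lemma that tells the forecaster which past state to copy. The second pools two inspectors with opposite suspicions, so that correcting the error of one harms the other. The third, for the real line, is an entropy argument. It shows that the event on which a forecast fails can carry only logarithmically much information about the inspector's draw.

## 2. Forecasts and Sampling Rules

Let $\Omega$ be a measurable space with at least two points, and fix $x_0\in\Omega$. Let $\mathcal G$ be a nonempty class of measurable functions from $\Omega$ to $[0,1]$. Events are identified with their indicators. For a finite signed measure $\nu$ write
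$$\nu(g)=\int g\,d\nu,\qquad \|\nu\|=\sup_{g\in\mathcal G}|\nu(g)|.$$
Two probability measures are at distance at most 1. The point mass at $x$ is $\delta_x$.

A sequence of states is denoted by $\omega^\infty=(\omega_1,\omega_2,\dots)$, and its history of length $n$ by $\omega^n$. A *forecast* $\mu$ assigns to each history $\omega^{t-1}$ a probability $p_t=\mu(\cdot|\omega^{t-1})$ on $\Omega$. It is *simple* if all its predictions have finite support. A simple forecast induces a distribution over sequences under which only finitely many histories of each length occur.

**Definition.** A *sampling rule* is a function $F$ from histories to $\{0,1\}$. A *mixed rule* is a probability $\lambda$ on the set of sampling rules, endowed with the product $\sigma$-algebra.

Given $F$, $\mu$ and $\omega^\infty$, put
$$A_t=F(\omega^{t-1}),\qquad N_n=\sum_{t\le n}A_t,\qquad S_n=\sum_{t\le n}A_t(\delta_{\omega_t}-p_t).$$
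Day $t$ is *sampled* if $A_t=1$. The *error* over a block of days is the norm of the corresponding part of $S_n$.

**Definition.** The forecast $\mu$ *passes* $F$ at $\omega^\infty$ if $N_n\to\infty$ implies $\|S_n\|/N_n\to0$. A set of rules is *manipulable* if one forecast passes all of them at every $\omega^\infty$. A mixed rule $\lambda$ is

- *manipulable* if there is a forecast which, at every $\omega^\infty$, passes $\lambda$-almost every $F$;
- *Type I-error free* if every simple forecast $\mu$ passes with $\mu\times\lambda$-probability one;
- *impassable* if there is a simple forecast $\pi$ such that every forecast fails with $\pi\times\lambda$-probability one;
- *frequent* if, at every $\omega^\infty$, $\liminf N_n/n>0$ for $\lambda$-almost every $F$.

**Remark 1.** An impassable rule is neither manipulable nor Type I-error free. By Fubini's theorem, drawing the forecast at random does not help against it.

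Call a measure $\delta_x-\delta_y$ with $x\ne y$ a *dipole*. Let $\xi_1,\xi_2,\dots$ be independent fair signs, and define
$$r_n=\sup E\Big\|\sum_{k\le n}\xi_kz_k\Big\|,\qquad s_n=\sup E\Big\|\sum_{k\le n}\xi_kz_{(\xi_1,\dots,\xi_{k-1})}\Big\|.$$
The first supremum is over sequences of dipoles. The second is over *trees* of dipoles $z_u$, indexed by the sign strings $u$ of length less than $n$.

**Remark 2.** Up to a factor of 2 and an additive $\sqrt n$, these are the worst-case Rademacher complexity and the sequential Rademacher complexity of $\mathcal G$. The condition $r_n=o(n)$ is the uniform law of large numbers for independent observations. The stronger condition $s_n=o(n)$ is the uniform law for martingales (Rakhlin, Sridharan and Tewari (2015)).

## 3. The Main Results

**Theorem 1.** *Let $\Omega$ and $\mathcal G$ be as above.*

*(a) Every countable set of sampling rules is manipulable.*

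*(b) If $r_n=o(n)$, every frequent mixed rule is manipulable. Otherwise, the rule that samples each day independently with probability $1/2$ is impassable.*

*(c) If $s_n=o(n)$, every mixed rule is manipulable and Type I-error free. Otherwise, some mixed rule is impassable, and the rule that samples every day is not Type I-error free.*

The *VC dimension* of a class of events is the supremum of the sizes of the finite sets on which it realizes all membership patterns. Its *Littlestone dimension* is the supremum of the depths of the complete binary trees of states in which every branch is realized by some event. Here a branch turns right at a state that belongs to the event, and left otherwise.

**Corollary 1.** *Let $\mathcal G$ be a class of events. Every frequent mixed rule is manipulable if and only if $\mathcal G$ has finite VC dimension. Every mixed rule is manipulable if and only if $\mathcal G$ has finite Littlestone dimension.*

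Now let $\Omega$ be the unit ball of a real Banach space $X$, and let $\mathcal G=\{(1+x^*)/2:\|x^*\|\le1\}$. For a simple forecast, $2\|S_n\|/N_n$ is the distance in $X$ between the average sampled state and the average predicted mean.

**Corollary 2.** *In this setting, every frequent mixed rule is manipulable if and only if $X$ is B-convex. Every mixed rule is manipulable if and only if $X$ is superreflexive.*

**Proof of the Corollaries.** For events, $r_n=o(n)$ is equivalent to finite VC dimension (Vapnik and Chervonenkis (1971)). Likewise, $s_n=o(n)$ is equivalent to finite Littlestone dimension (Ben-David, Pál and Shalev-Shwartz (2009); Rakhlin, Sridharan and Tewari (2015)). For a Banach space, the two conditions are equivalent to B-convexity and to superreflexivity, respectively (Beck (1962); Pisier (1975, 2016)). Apply Theorem 1. ∎

The two classes of spaces differ, since James (1974) constructed a B-convex space that is not reflexive.

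For the second theorem, divide the days into consecutive *periods* of lengths $m_1\le m_2\le\cdots$. A *spot check* is a mixed rule which, at every $\omega^\infty$, almost surely samples exactly one day in each period.

**Theorem 2.** *Let $\Omega=\mathbb R$ and let $\mathcal G$ be the class of half-lines $(-\infty,\theta]$. If $(\log m_k)/k\to0$, every spot check is manipulable. Otherwise, some spot check is impassable.*

Since $m_k\le m_1+\dots+m_k\le km_k$, the condition says that $N_n/\log n\to\infty$.

## 4. A One-Sided Principle of Approachability

We need a one-sided form of the principle of Lehrer (2001, 2002). The proof uses capital processes, as in Vovk, Takemura and Shafer (2005).

**Lemma 1.** *There are bounded, positive Borel functions $W_t$ on $[-1,1]^{t-1}$ with the following property. Let $X_1,X_2,\dots$ be $[-1,1]$-valued random variables on a space with probability $\lambda$. Suppose that*
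$$\int W_t(X_1,\dots,X_{t-1})X_t\,d\lambda\le2^{-t}\quad\text{for all }t.$$
*Then, almost surely, $\sup_n\sum_{t\le n}(X_t-\eta|X_t|)<\infty$ for every $\eta>0$.*

**Proof.** Let $\eta_1,\eta_2,\dots$ list each of $\frac12,\frac13,\dots$ infinitely often. Set $M^i_0=1$. Set $M^i_t=M^i_{t-1}(1+\eta_iX_t)$ if $M^i_{t-1}<4^i$, and $M^i_t=M^i_{t-1}$ otherwise. Then $0<M^i_t\le(3/2)^t$, so
$$W_t=\sum_{i\ge1}2^{-i}\eta_iM^i_{t-1}\mathbf 1_{\{M^i_{t-1}<4^i\}}$$
is positive and bounded.

The increments of $\sum_i2^{-i}M^i_t$ are $W_tX_t$, so its integral never exceeds 2. Hence $M^i$ ever reaches $4^i$ with probability at most $2^{1-i}$. Almost surely, this happens for only finitely many $i$. For every other $i$, the inequality $\log(1+x)\ge x-x^2$, valid for $|x|\le\frac12$, gives
$$\sum_{t\le n}(X_t-\eta_i|X_t|)\le i(\log4)/\eta_i\quad\text{for all }n.\qquad∎$$

We also use the following minimax theorem (Fan (1953)). Suppose the minimizer's strategies form a compact convex set and the maximizer's form a convex set. If the payoff is affine in each strategy and continuous in the minimizer's, then $\min\sup=\sup\min$.

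## 5. An Illustration

Consider half-lines. Nature keeps an open interval, initially $(0,1)$, and tosses a fair coin each day. On heads, the state is the midpoint and the interval is replaced by its right half. On tails, the state is 2 and the interval is replaced by its left half.

Let $\theta$ lie in the interval that remains after $n$ days. The event $(-\infty,\theta]$ occurred exactly on the days with heads. The true forecast gave it probability $\frac12$ on those days and 0 on the others. So its frequency is about $\frac12$ and its average prediction is about $\frac14$. The truth therefore fails the rule that samples every day. The same tree, with the dipoles $\delta_{\text{midpoint}}-\delta_2$, shows that
$$s_n\ge n/2\quad\text{for half-lines.}\tag{1}$$

A forecaster who predicts yesterday's state passes this rule, because $S_n$ telescopes to $\delta_{\omega_n}-\delta_{x_0}$. Against a mixed rule, he does not know which days are sampled. He must therefore copy from a past day that the inspector is likely to have treated in a similar way. The next section shows how to choose that day.

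## 6. The Proof of the Existence of Manipulative Forecasts

We prove the first assertion in each part of Theorem 1.

**6.1 Countably Many Rules.** The labeling below adapts the construction of Ville (1939). Let the rules be $F_1,F_2,\dots$. Label day $t$ by the shortest initial segment $v$ of $(F_1(\omega^{t-1}),F_2(\omega^{t-1}),\dots)$ that has so far been used fewer than $|v|$ times. Predict the point mass at the state of the last day with the same label, or at $x_0$ if there is none.

Fix $i$. Labels shorter than $i$ are used on at most $c_i=\sum_{k<i}k2^k$ days. Among the other days, $F_i$ samples exactly those whose label has $v_i=1$. The terms of $S_n$ that belong to one such label telescope to a measure of norm at most 1.

Let $K\ge i$. A label of length $k+1>K$ is used only after its initial segment of length $k$ has been used $k$ times. If $v_i=1$, all those days were sampled by $F_i$. Each segment has two extensions, so at most $2N_n/K$ such labels have been used. Thus
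$$\|S_n\|\le c_i+2^{K+1}+2N_n/K.$$
Since $K$ is arbitrary, (a) follows. ∎

**6.2 Frequent Rules.** Assume $r_n=o(n)$.

Points $x_1,\dots,x_d$ are *$\gamma$-shattered* if there are levels $h_i$ such that, for every set of indices, some $g\in\mathcal G$ has $g(x_i)\ge h_i+\gamma$ on the set and $g(x_i)\le h_i$ off it. In that case $r_d\ge\gamma d/2-\sqrt d$. So the largest such size, $d(\gamma)$, is finite for every $\gamma>0$.

Mendelson and Vershynin (2003, Theorem 1) show that, for every probability $P$ and $0<\varepsilon<1$, the class $\mathcal G$ has an $\varepsilon$-net in $L^2(P)$ of size at most $(2/\varepsilon)^{Cd(c\varepsilon)}$. Here $C$ and $c$ are absolute constants. We use only the consequence that $\mathcal G$ has an $\varepsilon$-net in $L^1(P)$ whose size $K(\varepsilon)$ does not depend on $P$.

**Lemma 2.** *There are numbers $\varepsilon_m\in[0,1]$, tending to zero, with the following property. For every $m$ and every mixed rule $w$, some forecast satisfies $\int\|S_m\|\,dw\le\varepsilon_mm$ at every $\omega^m$.*

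The proof is an online relative of the weak regularity lemma of Frieze and Kannan (1999) and of the similarity distance of Lovász and Szegedy (2007).

**Proof.** Fix $\varepsilon,\gamma\in(0,1)$. Regard $A_t$, a function of $F$, as a vector in $L^2(w)$. The forecaster knows this vector before day $t$. He assigns to each day a *leader* $\ell(t)\le t$ and a residual $e_t=A_t-A_{\ell(t)}$, as follows. If some earlier leader $\ell$ satisfies
$$\sum_{u<t}\langle e_u,A_t-A_\ell\rangle^2\le\gamma^2m,\tag{2}$$
then $\ell(t)$ is the first such leader. Otherwise, day $t$ becomes a leader and $\ell(t)=t$. He predicts $\delta_{x_t}$, where $x_t$ is the state of the last earlier day with the same leader, or $x_0$ if there is none.

We first bound the number of leaders. The positive operator $Qa=\frac1m\sum_{u\le m}\langle e_u,a\rangle e_u$ has trace at most 1. Let $\Pi$ be the projection on its eigenspaces with eigenvalues above $\gamma^2/2$. The rank of $\Pi$ is at most $2/\gamma^2$. If $a$ is the difference of the vectors of two leaders, then $\|a\|_2\le1$, and the failure of (2) gives
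$$\gamma^2<\langle Qa,a\rangle\le\|\Pi a\|_2^2+\gamma^2/2.$$
So the projections of the leaders' vectors lie in the unit ball and are more than $\gamma/2$ apart. By comparison of volumes, there are at most $L=(1+4/\gamma)^{2/\gamma^2}$ leaders.

Now let $g$ take values in $[0,1]$, and put $d_t=g(\omega_t)-g(x_t)$. These numbers do not depend on $F$, and
$$S_m(g)=\sum_td_tA_{\ell(t)}+\sum_td_te_t.$$
The first sum telescopes for each leader, so its $L^2(w)$ norm is at most $L$. By (2) and the Cauchy–Schwarz inequality, $\sum_{u<t}|\langle e_u,e_t\rangle|\le\gamma m$. Hence the squared norm of the second sum is at most $m+2\gamma m^2$.

Take an $\varepsilon$-net of $\mathcal G$ for the empirical distribution of the $2m$ points $\omega_t,x_t$. It does not depend on $F$. Replacing $g$ by its approximation changes $S_m(g)$ by at most $2\varepsilon m$, whatever the sample. Therefore
$$\int\|S_m\|\,dw\le2\varepsilon m+K(\varepsilon)\Big(L+\sqrt{m+2\gamma m^2}\Big).$$
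Choose $\varepsilon$ small, then $\gamma$ small, and then $m$ large. ∎

Let $\lambda$ be any mixed rule. Divide the days into blocks of lengths $1,2,3,\dots$. Let $Y_j(F)\in[0,1]$ be the error over block $j$ divided by $j$, and put $X_j=Y_j-\varepsilon_j$.

At the start of block $j$, the function $W_j(X_1,\dots,X_{j-1})$ of $F$ is known. In this block the forecaster applies Lemma 2 to the continuation of the mixed rule proportional to $W_j\,d\lambda$. Then $\int W_jX_j\,d\lambda\le0$ at every $\omega^\infty$. By Lemma 1, $\sum_{j\le B}Y_j=o(B)$ almost surely.

If $B$ blocks are complete by day $n$, then $n\ge B^2/2$ and $\|S_n\|\le B\sum_{j\le B}Y_j+B$. So $\|S_n\|=o(n)$ almost surely. When $\lambda$ is frequent, this proves the first assertion of (b). ∎

**6.3 Arbitrary Mixed Rules.** Assume $s_n=o(n)$.

Let $\mathcal K$ be the convex hull of the dipoles. It is symmetric and contains every difference of two finitely supported probabilities. Let $\mathcal Y$ be the set of functions $y:\Omega\to[-1,1]$ with $|\nu(y)|\le\|\nu\|$ for all finitely supported $\nu$. This set is convex and compact under pointwise convergence, and $\|\nu\|=\max_{y\in\mathcal Y}\nu(y)$ for such $\nu$.

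The next lemma is a form of the known equivalence between martingale inequalities and regret bounds (Rakhlin and Sridharan (2017)).

**Lemma 3.** *For every $T$, one can choose $y_k\in\mathcal Y$ as a function of $z_1,\dots,z_{k-1}$ so that, for all $z_1,\dots,z_T\in\mathcal K$,*
$$\Big\|\sum_kz_k\Big\|\le\sum_kz_k(y_k)+2s_T.$$

**Proof.** Put $V_0(S)=\|S\|$ and
$$V_k(S)=\sup_z\tfrac12\big[V_{k-1}(S+2z)+V_{k-1}(S-2z)\big],$$
where $z$ runs over the dipoles. Then $V_T(0)=2s_T$. Each $V_k$ is convex and 1-Lipschitz. By convexity, the supremum may equally be taken over $\mathcal K$.

Let $z,z'$ be independent copies of a finitely valued random element of $\mathcal K$. Then $(z-z')/2$ is a symmetric random element of $\mathcal K$, so
$$EV_{k-1}(S+z)-\|Ez\|\le EV_{k-1}(S+z-Ez)\le EV_{k-1}(S+z-z')\le V_k(S).$$
By the minimax theorem, some $y\in\mathcal Y$ satisfies $V_{k-1}(S+z)-z(y)\le V_k(S)$ for all $z\in\mathcal K$. Use this $y$ when the current sum is $S$ and $k$ steps remain, and add the inequalities. ∎

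For each $F$, divide its sampled days into groups of sizes $1,2,3,\dots$. Within each group, apply Lemma 3 to the measures $\delta_{\omega_t}-p_t$. Let $y_t$ be the function to be used if day $t$ is sampled. It depends on $F$ only through $A_1,\dots,A_{t-1}$. Put $X_t=A_t(\delta_{\omega_t}-p_t)(y_t)$, so that $|X_t|\le A_t$.

If $B$ groups are complete by day $n$, then $N_n\ge B^2/2$. So, for every simple forecast, as $N_n\to\infty$,
$$\|S_n\|\le\sum_{t\le n}X_t+2\sum_{T\le B}s_T+2B=\sum_{t\le n}X_t+o(N_n).\tag{3}$$

Before day $t$ the forecaster knows the bounded function $\varphi(x)=\int W_tA_ty_t(x)\,d\lambda$. He predicts $\delta_{x_t}$, where $\varphi(x_t)\ge\sup\varphi-2^{-t}$. Then
$$\int W_tX_t\,d\lambda=\varphi(\omega_t)-\varphi(x_t)\le2^{-t}.$$
Lemma 1 and (3) show that $\lambda$ is manipulable.

Suppose instead that the forecast is simple and generates the states. For each $F$, the $X_t$ are then martingale differences bounded by the predictable $A_t$. Their sum is almost surely $o(N_n)$ on $\{N_n\to\infty\}$. By (3), $\lambda$ is Type I-error free. ∎

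## 7. The Proof of the Existence of Impassable Rules

The constructions repeat a finite design along longer and longer blocks.

**Lemma 4.** *Let the states follow a simple forecast $\pi$, let the rule be drawn from $\lambda$, and let $\mu$ be a forecast. Suppose there are $c>0$, successive disjoint blocks of days, and numbers $T_j\to\infty$ such that:*

*(i) at most $T_j$ days are sampled in block $j$, and at most $T_j/c$ before it;*

*(ii) given the states and sampling decisions before block $j$, the expected error over the block is at least $cT_j$.*

*Then $\mu$ fails with probability one.*

**Proof.** The error over block $j$ is at most $T_j$. So it exceeds $cT_j/2$ with conditional probability at least $c/2$. Almost surely this occurs infinitely often, and then $N_n\to\infty$. If $\|S_n\|=o(N_n)$, then by (i) the error over block $j$ would be $o(T_j)$. ∎

**7.1 Tossing a Coin.** Suppose that $r_T>cT$ for some $c>0$ and infinitely many $T$. For such a $T$, take dipoles $z_k=\delta_{x_k}-\delta_{y_k}$ that witness the inequality. For each sign string $b$ of length $T$, choose $g_b\in\mathcal G\cup(-\mathcal G)$ with
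$$\sum_kb_kz_k(g_b)\ge\Big\|\sum_kb_kz_k\Big\|-1.$$
Let $\omega_k=x_k$ if $\xi_k=1$, and $\omega_k=y_k$ otherwise. Thus $\delta_{\omega_k}=q_k+\xi_kz_k/2$, where $q_k=(\delta_{x_k}+\delta_{y_k})/2$.

Write $A_k=(1+\zeta_k)/2$, with independent fair signs $\zeta_k$, and set $b_k=\zeta_k\xi_k$. The string $b$ is uniform and independent of $\xi$. So $\zeta_k=b_k\xi_k$ has mean zero given $b$ and $\xi_1,\dots,\xi_{k-1}$. Therefore $E[\zeta_k(q_k-p_k)(g_b)]=0$ for every forecast. The unsampled days have the same distribution as the sampled ones, so
$$2E\|S_T\|\ge E\sum_k\zeta_k(\delta_{\omega_k}-p_k)(g_b)=\tfrac12E\sum_kb_kz_k(g_b)\ge\tfrac12(cT-1).$$
Concatenate independent blocks of this kind, each longer than all the earlier ones together. Lemma 4 completes the proof of (b). ∎

**7.2 Pooling Two Inspectors.** Independent subsampling was used by Haghtalab et al. (2024) to discourage forecasters from cancelling past errors. By Section 6.2 it cannot prevent manipulation when $r_n=o(n)$, so a different design is needed.

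**Lemma 5.** *Suppose that $s_T>cT$. There is a block of $T$ stages, each of at most $2^TT^4$ days, with a simple distribution of states and a mixed rule that samples one day per stage, such that every forecast has expected error at least $cT/2-1$.*

**Proof.** Take a tree $z_u=\delta_{x_u}-\delta_{y_u}$ that witnesses $s_T>cT$. For each sign string $b$ of length $T$, choose $g_b\in\mathcal G\cup(-\mathcal G)$ at which $\sum_kb_kz_{(b_1,\dots,b_{k-1})}$ is within 1 of its norm.

In stage $k$, assign $T^4$ days to each string $u$ of length $k-1$. On a day $t$ assigned to $u$, the state is $x_u$ or $y_u$ according to an independent fair sign $\xi_t$. Thus $\delta_{\omega_t}=q_u+\xi_tz_u/2$, where $q_u=(\delta_{x_u}+\delta_{y_u})/2$. The inspector reads $\xi_t$ from the state, treating any state other than $x_u$ as $-1$.

The inspector privately draws a fair sign $\sigma$ and starts at the empty string $u_0$. In stage $k$ he samples a uniformly chosen day $\tau_k$ among those assigned to $u_{k-1}$. He then moves to $u_k=(u_{k-1},b_k)$, where $b_k=\sigma\xi_{\tau_k}$. The final string $b$ is uniform, and the sum $S$ over the block satisfies
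$$\|S\|\ge\sigma S(g_b)=\tfrac12\sum_kb_kz_{u_{k-1}}(g_b)+\sum_k\sigma(q_{u_{k-1}}-p_{\tau_k})(g_b).\tag{4}$$
The first term has expectation at least $(cT-1)/2$. We show that the two signs of $\sigma$ nearly cancel in the second.

Let $a^\pm_u$ be the probability of reaching $u$, given $\sigma=\pm1$ and the states of the first $|u|$ stages. Put $D_k=E\sum_{|u|=k}|a^+_u-a^-_u|$. If $f_u$ is the average of the signs $\xi_t$ on the days assigned to $u$, then
$$a^\pm_{(u,\beta)}=a^\pm_u(1\pm\beta f_u)/2\qquad(\beta=\pm1).$$
Now $f_u$ is independent of $a_u^\pm$, and $E|f_u|\le T^{-2}$. Hence $D_k\le D_{k-1}+2T^{-2}$, and so $D_k\le2k/T^2$.

Fix a day $t$ of stage $k$, assigned to $u$. Given $\omega^{t-1}$, $\sigma$ and the event $\tau_k=t$, the string $b$ is a uniform extension of $u$. Let $\rho_t\in[-1,1]$ be the average of $(q_u-p_t)(g_b)$ over these extensions. It depends on $\omega^{t-1}$ but not on $\sigma$. Consequently,
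$$E\big[\mathbf 1_{\{\tau_k=t\}}\,\sigma(q_u-p_t)(g_b)\big]=E\Big[\frac{a^+_u-a^-_u}{2T^4}\,\rho_t\Big].$$
Summing over all days, the second term of (4) has expectation at least $-\frac12\sum_kD_{k-1}\ge-\frac12$. ∎

Suppose that $s_T>cT$ for some $c>0$ and infinitely many $T$. Concatenate the blocks of Lemma 5, with independent randomizations, choosing each $T$ larger than the sum of the earlier ones. By Lemma 4, the resulting mixed rule is impassable.

For the rule that samples every day, use blocks of $T$ days instead. On day $k$ of a block, let the state be $x_u$ or $y_u$ according to $\xi_k$, where $u=(\xi_1,\dots,\xi_{k-1})$. The true prediction is $q_u$, and its expected error over the block is at least $cT/2$. By Lemma 4 the true forecast fails. This completes the proof of Theorem 1. ∎

## 8. The Proof for the Real Line

Suppose first that $\log m_k\ge ck$ for some $c>0$ and infinitely many $k$. For a large such $k$, put $T=\lfloor ck\rfloor$. Then $2^TT^4\le e^T\le m_k$. By (1), Lemma 5 applies with the constant $1/3$, and its stages fit into the periods $k+1,\dots,k+T$.

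Use infinitely many disjoint blocks of this kind, with independent randomizations. On all remaining days let the state be 0, and in all remaining periods sample the first day. Only $k$ days are sampled before the block that begins in period $k+1$. By Lemma 4, this spot check is impassable.

The converse rests on the following bound.

**Proposition 1.** *Let $\Omega=\mathbb R$ and let $\mathcal G$ be the class of half-lines. Divide $n$ days into $T$ consecutive periods of any lengths. Suppose that, at every $\omega^n$, the mixed rule $\lambda$ almost surely samples at most one day per period. Let $M\ge1$ be an integer, let $0<\alpha\le1$, and put $\Lambda=\log(2(n+1)/\alpha)$. Then some simple forecast satisfies, at every $\omega^n$,*
$$\lambda\big(\|S_n\|>8T/M+4M^4\Lambda\big)<\alpha.$$

**Proof.** Below, $H$ denotes entropy and $I$ mutual information. The refinement in Step 2 is an entropy increment argument, in the manner of Tao (2006).

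*Step 1: a zero-sum game.* For the moment, let $p_t$ be a distribution on $\{-\infty,\omega_1,\dots,\omega_{t-1},+\infty\}$. For real $\theta$ write
$$S(\theta)=\sum_tA_t\big(\mathbf 1_{\{\omega_t\le\theta\}}-p_t([-\infty,\theta])\big).$$
This step function attains its largest absolute value, $\|S\|$. The total sampled mass at each of $\pm\infty$ is at most $\|S\|$, as one sees by taking $|\theta|$ large. Moving these masses to 0 therefore at most doubles the error. So it suffices to obtain $\lambda(\|S\|>R)<\alpha$, where
$$R=4T/M+2M^4\Lambda.$$

Let an opponent choose a history $\omega^n$, a measurable set $\mathcal E$ of rules with $\lambda(\mathcal E)\ge\alpha$, and a sign $\sigma$ and threshold $\theta$ as functions of $(A_1,\dots,A_n)$. His payoff is the expectation of $\sigma S(\theta)$ under $\lambda(\cdot|\mathcal E)$. A forecast that holds every such payoff to at most $R$ has the required property, for otherwise $\mathcal E=\{\|S\|>R\}$ would earn more.

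The forecasts form a product of finite-dimensional simplices, and each payoff is affine and continuous. By the minimax theorem, it suffices to find a forecast that holds a given finite mixture of the opponent's choices to at most $R$.

Fix such a mixture. Draw a choice from it, and then a rule from $\lambda(\cdot|\mathcal E)$. Only finitely many histories occur. Let $J$ consist of $\sigma$ and the restriction of the rule to these histories. The variables $\omega^n$, $J$ and $\theta$ take finitely many values, and $\sigma A_t$ is a function of $(J,\omega^{t-1})$. Every possible value of $J$ samples at most one day per period along every history that occurs.

Given $\omega^n$, the law of the restricted rule is at most $1/\alpha$ times its law under $\lambda$. The sign adds at most $\log2$ to the information, so
$$I(J;\omega^n)\le\log(2/\alpha).\tag{5}$$

*Step 2: the partitions.* Let period $k$ consist of the days $s<t\le e$. We define recursively a partition $\mathcal P_k$ of $\mathbb R$ into intervals $[a,b)$, with unbounded end cells. It is determined by $\omega^s$, and its cut points are among $\omega_1,\dots,\omega_s$. Start with $\mathcal P_1=\{\mathbb R\}$, and let $Z=Z_k$ be the cell of $\mathcal P_k$ that contains $\theta$.

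Draw $J'$ from the conditional law of $J$ given $(\omega^s,Z)$, conditionally independently of $(\omega^n,\theta,J)$. Let $\sigma'$ and $A'_t$ be its sign and its sampling decisions along the actual states.

For each cell $z$ that has positive probability given $\omega^s$, let $\nu_z$ be the average of $\sum_{s<t\le e}A'_t\delta_{\omega_t}$ over the law of $J'$ given $(\omega^s,Z=z)$. This measure is determined by $\omega^e$ and has mass at most 1. Split $z$ into the level sets of
$$x\mapsto\big\lfloor M\nu_z((-\infty,x])\big\rfloor.$$
This yields at most $M+1$ intervals, cut at states of the period. Leave the other cells intact. Call the resulting partition $\mathcal P'_k$, and let $Z'$ be its cell containing $\theta$. By construction,
$$\nu_Z(\text{interior of }Z')\le1/M.\tag{6}$$

Call period $k$ *informative* if
$$I(J;\omega^e,Z'\mid\omega^s,Z)>M^{-2}.$$
This is a property of the period and not of the realization. Set $\mathcal P_{k+1}=\mathcal P'_k$ if the period is informative, and $\mathcal P_{k+1}=\mathcal P_k$ otherwise.

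Let $B$ be the number of informative periods. The pair $(\omega^e,Z_{k+1})$ determines $(\omega^s,Z_k)$, and the last partition has at most $n+1$ cells. The chain rule and (5) give
$$B/M^2\le I(J;\omega^n,Z_{T+1})\le\log(2/\alpha)+\log(n+1)=\Lambda.\tag{7}$$

*Step 3: the forecast.* For a day $t$ of period $k$, define a function $G_t$ on the cells of $\mathcal P_k$, determined by $\omega^t$. On the cell $z$ that contains $\omega_t$, it equals $P(\omega_t\le\theta\mid\omega^t,Z=z)$, or 0 if the condition is null. It equals 0 on the cells to the left of $z$, and 1 on those to the right. Thus $G_t$ is nondecreasing, and almost surely
$$G_t(Z)=P(\omega_t\le\theta\mid\omega^t,Z).$$

For each fixed cell $z$, put $\bar G_t(z)=E[G_t(z)\mid\omega^{t-1}]$. This function is also nondecreasing. Let $p_t$ be the distribution whose distribution function equals $\bar G_t(z)$ on each cell $z$. It is supported on the cut points and $\pm\infty$, as required. On histories that do not occur, the forecast is arbitrary.

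With $Z$ always referring to the period of $t$, the opponent's expected payoff is
$$\sum_tE\big[\sigma A_t(\mathbf 1_{\{\omega_t\le\theta\}}-G_t(Z))\big]+\sum_tE\big[\sigma A_t(G_t(Z)-\bar G_t(Z))\big].\tag{8}$$

*Step 4: the first sum.* An informative period contributes at most 1. For any other period, put
$$\Psi(J,\omega^e,Z')=\max_{x\in Z'}\sum_{s<t\le e}\sigma A_t\big(\mathbf 1_{\{\omega_t\le x\}}-G_t(Z)\big).$$
At most one term is nonzero, so $|\Psi|\le1$. The period contributes at most $E\Psi(J,\omega^e,Z')$.

The relative entropy of the law of $(J,\omega^e,Z')$ with respect to that of $(J',\omega^e,Z')$ is $I(J;\omega^e,Z'\mid\omega^s,Z)\le M^{-2}$. By Pinsker's inequality, replacing $J$ by $J'$ changes $E\Psi$ by at most $\sqrt2/M$.

The function $x\mapsto\mathbf 1_{\{\omega_t\le x\}}$ is constant on $Z'$ unless $\omega_t$ lies in the interior of $Z'$. Given $(\omega^e,\theta)$, the probability that $J'$ samples such a state is at most $1/M$, by (6). Hence
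$$E\Psi(J',\omega^e,Z')\le\frac1M+\sum_{s<t\le e}E\big[\sigma'A'_t(\mathbf 1_{\{\omega_t\le\theta\}}-G_t(Z))\big].$$
Each summand is zero, because $J'$ and $\theta$ are independent given $(\omega^t,Z)$. So the first sum in (8) is at most $3T/M+B$.

*Step 5: the second sum.* Given $(\omega^{t-1},J,Z)$, the factor $\sigma A_t$ is known. The conditional mean of $G_t(Z)-\bar G_t(Z)$ is the difference between two expectations of one $[0,1]$-valued function of $\omega_t$. One is taken given $(\omega^{t-1},J,Z)$, and the other given $\omega^{t-1}$ alone.

Since $\sum_tEA_t\le T$, the Pinsker and Cauchy–Schwarz inequalities bound the second sum by $\sqrt{T\Gamma/2}$, where
$$\Gamma=\sum_tI(\omega_t;J,Z\mid\omega^{t-1})=I(J;\omega^n)+\sum_kI(\omega^e;Z_k\mid\omega^s,J).$$
Put $h_k=H(Z_k\mid\omega^s,J)$, so that $h_1=0$. The $k$-th term of the last sum is $h_k-H(Z_k\mid\omega^e,J)$. It equals $h_k-h_{k+1}$ if the period is not informative. Otherwise it is at most $h_k-h_{k+1}+\log(M+1)$. By (5) and (7),
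$$\Gamma\le\Lambda+B\log(M+1)\le2M^3\Lambda.$$
The second sum is thus at most $\sqrt{TM^3\Lambda}\le T/M+M^4\Lambda$. Altogether, (8) is at most $4T/M+M^2\Lambda+M^4\Lambda\le R$. ∎

To finish the proof of Theorem 2, assume $\log m_k=o(k)$. Let $n_j$ be the last day of period $2^{j+1}$, and put
$$\Lambda_j=\log\big(2(n_j+1)4^j\big)=o(2^j).$$
Choose powers of two $T_j\le2^j$ and integers $M_j\to\infty$ such that $T_j=o(2^j)$ and $M_j^4\Lambda_j=o(T_j)$.

Divide the periods $2^j<k\le2^{j+1}$ into blocks of $T_j$ periods. In each block, apply Proposition 1 to the continuation of the spot check, with $M=M_j$ and $\alpha=4^{-j}$.

Fix $\omega^\infty$. There are at most $2^j$ blocks with index $j$, so the exceptional probabilities are summable. Almost surely, all but finitely many blocks have error at most $8T_j/M_j+4M_j^4\Lambda_j=o(T_j)$. Each such block contains $T_j$ sampled days. An incomplete block adds at most $T_j=o(2^j)$, and at least $2^j$ days have been sampled before it. Hence $\|S_n\|=o(N_n)$ almost surely, and Theorem 2 is proven. ∎

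## 9. Concluding Remarks and Open Problems

**9.1 Finitely Many Rules and a Finite Horizon.** Take $K$ sampling rules on the real line and a horizon $n\ge2$. Apply Proposition 1 to their uniform mixture, with one-day periods, $\alpha=1/K$ and $M=\lceil(n/\Lambda)^{1/5}\rceil$. This gives one deterministic forecast with
$$\|S_n\|=O\big(n^{4/5}\log^{1/5}(nK)\big)$$
for all $K$ rules and all real sequences. No bound on the states and no smoothness is assumed. We do not know the optimal exponent.

**9.2 Irregular Sampling.** In Theorem 2 the periods are common to all draws of the rule, and Step 4 uses this. On the real line, is every mixed rule manipulable if it satisfies $N_n/\log n\to\infty$ almost surely at every $\omega^\infty$?

**9.3 Other Classes.** Every class with finite VC dimension and infinite Littlestone dimension lies between parts (b) and (c) of Theorem 1. For each such class, Lemma 5 gives an impassable spot check when the periods grow exponentially. Proposition 1, however, uses the fact that every nondecreasing step function with values in $[0,1]$ is a distribution function on the extended line. The critical growth of the periods is open for other classes, such as the quadrants of the plane.

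**9.4 Rules that Read the Prediction.** Our rules do not depend on the current prediction. Sandroni, Smorodinsky and Vohra (2003) allow such dependence, with finitely many states and a randomizing forecaster. The manipulative forecasts of this paper do not cover those rules.
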